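\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\pfbox}{\hfill\mbox{$\Box$}}
\newcommand{\wn}[1]{\|#1\|_{\star}}
\newcommand{\pw}[1]{\|#1\|_{\mathcal P}}

\begin{document}
\title{\bf Complementary Control in the Dependent Case: Exact Robust Tracking of Previewed References by Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-controller structure is developed for discrete-time linear plants that keeps tracking and robustness separate when the disturbance depends on the reference and when the model is wrong. The reference is any bounded signal known in advance. Given a stabilizing controller $\bm K$ and a second law $\bm C$ with a smooth, possibly noncausal, Youla parameter, one causal controller is constructed. It is linear in the measurement, with growing memory and gains computed from the reference. It acts asymptotically as $\bm C$ on disturbances generated by the reference and as $\bm K$ on random noise, and its weighted induced norms exceed the larger of those of $\bm C$ and $\bm K$ by an arbitrarily small amount. For square plants, this gives robust tracking without an exosystem. If an $\mathcal H_\infty$ ball of plants is stabilized by some time-invariant linear controller, then one controller tracks every reference with finite error energy, for every linear plant in the ball, if and only if none of these plants has a zero on the unit circle. Under this condition, nonlinear time-invariant perturbations with fading memory and the same incremental gain leave an error of zero power.
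\end{abstract}

\section{Introduction}
A tracking controller is expected to follow its reference accurately and to tolerate disturbances and modeling errors. Two-degree-of-freedom designs \cite{youla} and generalized internal model control \cite{zhouren} assign these tasks to different blocks. Xu, Chen, Tan and Zhou \cite{mocc} developed this idea into multi-objective complementary control (MOCC), where a residual-driven Youla parameter joins a tracking controller $\bm C$ to a robust controller $\bm K$. For a disturbance orthogonal to the reference, their cost is the sum of a term fixed by $\bm C$ and a term fixed by $\bm K$.

This separation is lost when the disturbance depends on the reference, as a modeling error does. The dependent part enters the residual and is handled by $\bm K$ \cite[Theorem 2]{mocc}. Accuracy on the true plant is then limited by the sensitivity function of $\bm K$, which cannot vanish on a frequency band.

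The classical remedy is an internal model of the reference \cite{francis,davison}. The earlier result closest to ours is that of Abedor, Nagpal, Khargonekar and Poolla \cite{abedor}: for finitely many sinusoids, robust regulation is compatible with an $\mathcal H_\infty$ bound exactly when the bound is achievable and a matrix inequality holds at each frequency. Repetitive and iterative learning control \cite{hara,bristow} need a task that repeats. Under unstructured nonlinear perturbations, smooth finite-dimensional regulators cannot in general be exact \cite{bin}, while infinite-dimensional ones can be for minimum-phase plants and a known period \cite{astolfi}. Recent work on unknown frequencies \cite{liweiss} and time-varying plants \cite{zha} also starts from an exosystem. Adaptive controllers do follow general references, for minimum-phase parametric models with small unmodeled dynamics \cite{miller}, or through a feedforward filter tuned under sufficient conditions on the model error \cite{widrow,rupp}. To our knowledge, none of them has been shown to retain the optimal $\mathcal H_\infty$ level.

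This paper restores complementarity in the dependent case, in discrete time and for arbitrary bounded references known in advance. The same preview is used by the linear quadratic tracker of \cite{mocc}. There are three results.
\begin{itemize}
\item A stabilizing $\bm K$ can be joined to any law $\bm C$ with a smooth Youla parameter, even a noncausal law or one of infinite gain. The composite is causal and linear in the measurement. It acts asymptotically as $\bm C$ on dependent disturbances and as $\bm K$ on random noise. It can be chosen to keep any finite list of $\mathcal H_\infty$ bounds that both satisfy strictly (Theorem \ref{thm:main}).
\item This separation holds for every linear plant in the corresponding uncertainty ball. The law $\bm C$ is also enforced, in the power seminorm, under nonlinear time-invariant uncertainty with fading memory (Theorem \ref{thm:uncertain}).
\item For a robustly stabilizable ball of square plants and any closed set of frequencies, one controller tracks all references in that set on all linear plants in the ball, if and only if each plant could track each sinusoid in that set on its own (Theorem \ref{thm:tracking}). The set may be the whole circle, and the plants may be unstable and nonminimum phase.
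\end{itemize}

The method replaces the scalar gain $\alpha$ of \cite[Section V]{mocc} by a causal operator that is almost self-adjoint and almost time invariant. Several ingredients are borrowed. They are the energy bound for recursive least squares \cite{hassibi}, a determinant estimate familiar from kernel regression \cite{srinivas}, averaging over time shifts \cite{shamma}, and polynomial approximation of fading-memory maps \cite{boyd}. The operator is modeled on quasicentral approximate units \cite{arveson} and on nearly positive elements of operator algebras \cite{blecher}.

Section \ref{sec:motivation} sets up the problem, and Section \ref{sec:structure} builds the controller. Section \ref{sec:analysis} proves the three theorems. An example and conclusions follow in Sections \ref{sec:example} and \ref{sec:conclusion}.

\emph{Notations:} Signals are sequences on $\mathbb Z$, $S$ is the unit delay, and $s_+$ is $s$ set to zero for $t<0$. The Euclidean norm is $|\cdot|$, the transpose is $X'$, and $\|\cdot\|$ is the norm induced on matrices or on $\ell_2$. Scalar operators act on vector signals componentwise. Put
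\[
\|s\|_N^2=\sum_{0\le t<N}|s_t|^2,\qquad \pw{s}=\limsup_{N\to\infty}\frac{\|s\|_N}{\sqrt N}.
\]
The set $\mathcal P$ consists of the signals that are bounded for $t<0$ and have $\pw{s}<\infty$.

A \emph{filter} is an operator $\bm F=\sum_{k\in\mathbb Z}F_kS^k$ with real coefficients and an infinitely differentiable response $\bm F(\omega)=\sum_kF_ke^{-jk\omega}$. It need not be causal. We use $\|\bm F\|_\infty=\max_\omega\|\bm F(\omega)\|$ and the submultiplicative norm $\wn{\bm F}=\sum_k(1+|k|)^2\|F_k\|$. The causal rational filters form $\mathcal{RH}_\infty$. Filters map $\mathcal P$ to itself, and
\begin{equation}\label{eq:power}
\pw{\bm Fs}\le\|\bm F\|_\infty\pw{s}.
\end{equation}
This is clear for finitely many coefficients, and the rest are controlled by $N^{-1}\|S^ks\|_N^2=O(1+|k|)$.

The letter $c$ denotes constants independent of the reference. We write $s\approx\tilde s$ if $\sum_{t\ge0}|s_t-\tilde s_t|^2\le c$. Filters preserve this relation between signals that are uniformly bounded for $t<0$.

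\section{Motivation}\label{sec:motivation}
Consider the plant
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t\\
z_t&=C_1x_t+D_{11}w_t+D_{12}u_t\\
y_t&=C_2x_t+D_{21}w_t
\end{aligned}\right.
\end{equation}
with $x_0=0$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. All signals of the plant and the controller vanish for $t<0$.

\begin{assumption}\label{ass:basic}
The pairs $(A,B_2)$ and $(A',C_2')$ are stabilizable. The reference $r:\mathbb Z\to[-1,1]^p$ is known in advance.
\end{assumption}

The bound on $r$ is a normalization. Choose $\Gamma$ and $L$ with $A+B_2\Gamma$ and $A+LC_2$ stable, and use the observer structure
\begin{equation}\label{eq:observer}
\begin{gathered}
\hat x_{t+1}=A\hat x_t+B_2u_t+Lf_t,\qquad \hat x_0=0,\\
f=C_2\hat x-y,\qquad u=\Gamma\hat x+v.
\end{gathered}
\end{equation}
The residual $f$ does not depend on the free input $v$, and
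\begin{equation}\label{eq:youla}
z=\bm T_0w+\bm Uv,\quad f=\bm Vw,\quad y=\bm Yv+\bm Y_ff,
\end{equation}
with all five filters in $\mathcal{RH}_\infty$. Every stabilizing finite-dimensional linear time-invariant (LTI) controller $\bm K$ can be written as $v=\bm Q_Kf$ with $\bm Q_K\in\mathcal{RH}_\infty$ \cite{zdg}. Its closed loop is $\bm T_K=\bm T_0+\bm U\bm Q_K\bm V$. Much more freedom is allowed for the second controller.

\begin{definition}
A \emph{law} $\bm C$ is a relation $v=\bm Q_Cf+\bm Rr$, where $\bm Q_C$ and $\bm R$ are arbitrary filters. Its closed-loop response is $\bm T_C=\bm T_0+\bm U\bm Q_C\bm V$.
\end{definition}

A law can be designed frequency by frequency, free of the interpolation and integral constraints that causality imposes. For instance, if $\bm Y(\omega)$ is invertible for all $\omega$, the requirement $y=r$ is itself a law.

The MOCC controller amounts to $v=\bm Q_Kf+\bm Rr$. Let $w=d+\nu$, where $d$ is generated by $r$ in an unknown way and $\nu$ is noise. In steady state,
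\[
z=\bm U\bm Rr+\bm T_Kd+\bm T_K\nu,
\]
so $\bm K$ must serve both $d$ and $\nu$. Our aim is to replace $\bm T_Kd$ by $\bm T_Cd$ while keeping the other terms and the $\mathcal H_\infty$ bounds. Dependence is understood in the following broad sense.

\begin{definition}
A \emph{monomial} is a signal whose value at time $t$ is a fixed finite product, possibly empty, of entries of the samples $r_{t+k}$, $k\in\mathbb Z$. A \emph{polynomial signal} is a finite combination of monomials with vector coefficients. For $s\in\mathcal P$, let ${\rm dist}(s)$ be the infimum of $\pw{s-g}$ over polynomial signals $g$. The set of \emph{dependent} signals is $\mathcal D(r)=\{s\in\mathcal P:{\rm dist}(s)=0\}$.
\end{definition}

By (\ref{eq:power}), filters map $\mathcal D(r)$ to itself. By the Stone--Weierstrass theorem, $\mathcal D(r)$ contains $t\mapsto\eta(S^{-t}r)$ whenever $\eta$ is continuous on the compact product space $([-1,1]^p)^{\mathbb Z}$.

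For a number $\alpha\in[0,1]$, convexity shows that the parameter $\bm Q_K+\alpha(\bm Q_C-\bm Q_K)$ keeps every $\mathcal H_\infty$ bound common to $\bm C$ and $\bm K$. However, it is generally noncausal, and it treats $d$ and $\nu$ alike. We therefore seek an operator that behaves like such a number in norm estimates, but equals one on $\mathcal D(r)$ and zero on noise.

\section{Two-Controller Structure}\label{sec:structure}

\subsection{A predictor built from the reference}
List the monomials as $m^1,m^2,\dots$, giving the odd indices to those of degree one, in order of increasing $|k|$. For $0<\mu\le1$ and $t\ge0$, define
\[
\phi_t=\sqrt\mu\,\big((i+1)^{-2}m^i_t\big)_{i\ge1}\in\ell_2,
\]
so that $|\phi_t|^2\le\mu$. Each component of a polynomial signal, or of a filtered reference $\bm Fr$, equals $\phi_t'\theta$ for $t\ge0$, with some $\theta\in\ell_2$ independent of $r$. Put
\[
\Sigma_t=\Big(I+\sum_{0\le s<t}\phi_s\phi_s'\Big)^{-1},\qquad \sigma_t=\phi_t'\Sigma_t\phi_t\le\mu .
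\]
Let $P$ be the strictly lower triangular matrix with entries $P_{ts}=\phi_t'\Sigma_t\phi_s$ for $0\le s<t$, and let $E=I-P$. Thus $P$ is the regularized least-squares predictor with regressors $\phi_t$.

\begin{lemma}\label{lem:ls}
The following statements hold.
\begin{enumerate}
\item[(a)] $\|E\|\le\sqrt{1+\mu}$. If $g_t=\phi_t'\theta$, then $\|Eg\|_{\ell_2}\le\sqrt{1+\mu}\,|\theta|$.
\item[(b)] $\sum_sP_{ts}^2\le\sigma_t$ and $|P_{ts}|\le\sqrt{\sigma_t\sigma_s}$.
\item[(c)] $\sum_t\sigma_t^2$ is finite, and it tends to zero as $\mu\to0$, uniformly in $r$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\Phi$ have rows $\phi_t'$. Since $\sum_{s<t}\phi_s\phi_s'=\Sigma_t^{-1}-I$, row $t$ of $E\Phi$ is $\phi_t'\Sigma_t$. The same identity gives
\begin{align*}
(EE')_{tt}&=1+\sigma_t-|\Sigma_t\phi_t|^2,\\
(EE')_{ts}&=-\phi_t'\Sigma_t\Sigma_s\phi_s\qquad(s<t).
\end{align*}
Hence the rows of $[\,E\;\;E\Phi\,]$ are orthogonal, with squared lengths $1+\sigma_t$. This proves (a) and the first part of (b). The second part follows from the Cauchy--Schwarz inequality and $\Sigma_t\le\Sigma_s$.

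For (c), suppose that $\sigma_t\ge\lambda>0$ on a set $\mathcal I$ of $n$ times. Add the terms $\phi_t\phi_t'$, $t\in\mathcal I$, to the identity in order of time. Each addition multiplies the determinant by at least $1+\sigma_t$, because the matrix accumulated so far is at most $\Sigma_t^{-1}$. Hadamard's inequality then yields
\[
n\log(1+\lambda)\le\sum_{i\ge1}\log\Big(1+\frac{n}{(i+1)^4}\Big)\le c\,n^{1/4}
\]
with an absolute constant. As $\lambda\le1$, we get $\lambda\le2cn^{-3/4}$. So the $n$th largest of the $\sigma_t$ is at most $\min\{\mu,2cn^{-3/4}\}$, and dominated convergence proves (c).
\end{IEEEproof}

\subsection{The operator gain}
The predictor is not close to a self-adjoint operator and does not commute with filters. A logarithm corrects the first defect, and an average over shifts corrects the second.

\begin{lemma}\label{lem:alpha}
For every $\delta\in(0,1)$ and every $r$ there is a real matrix $\bm\alpha=(\alpha_{ts})_{t,s\in\mathbb Z}$, zero unless $t>s\ge0$, with the following properties.
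\begin{enumerate}
\item[(a)] Some self-adjoint $H$ with $0\le H\le I$ satisfies $\|\bm\alpha-H\|\le\delta$ and $\|SHS^{-1}-H\|\le\delta^2$.
\item[(b)] $\sum_t\alpha_{t,t-k}^2\le\delta^2k^2$ for all $k\ge1$, and $\sum_s\alpha_{ts}^2\to0$ as $t\to\infty$.
\item[(c)] $\bm\alpha g\approx g$ for each polynomial signal or filtered reference $g$. Moreover, $\pw{\bm\alpha g-g}=0$ for all $g\in\mathcal D(r)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $a=1-e^{-2/\delta}$, $\rho=(1+a)/(2a)>1$, and
\[
\psi(\zeta)=\frac{\log(1-a\zeta)}{\log(1-a)},\qquad|\zeta|<1/a .
\]
Then $\psi(0)=0$ and $\psi(1)=1$. Take $\mu$ with $\sqrt{1+\mu}\le\rho$, so that $\|E\|\le\rho<1/a$. Take an integer $\ell\ge\delta^{-2}$. Define
\begin{equation}\label{eq:alpha}
\bm\alpha^0=I-\psi(E),\qquad \bm\alpha=\frac1\ell\sum_{i=0}^{\ell-1}S^i\bm\alpha^0S^{-i},
\end{equation}
where $\bm\alpha^0$ is extended by zero to negative times.

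(a) For $|\zeta|\le\rho$, the number $1-a\zeta$ has positive real part and modulus between $(1-a)/2$ and $2$. Since $(\pi/2)^2+(\log2)^2<4$, the value $\psi(\zeta)$ lies within $\delta$ of $[0,1]$. By Sz.-Nagy's dilation theorem \cite{nagy}, there is a unitary $\Upsilon$ on a larger Hilbert space whose positive powers compress to those of the contraction $E/\rho$. Thus $\psi(E)$ is a compression of $\psi(\rho\Upsilon)$. By the spectral theorem, the latter is within $\delta$ of a self-adjoint operator between $0$ and $I$. Compressing, we find $H^0$ with $0\le H^0\le I$ and $\|\bm\alpha^0-H^0\|\le\delta$. Let $H$ be the average of $H^0$ formed as in (\ref{eq:alpha}). Then $\|\bm\alpha-H\|\le\delta$, and
\[
\|SHS^{-1}-H\|=\frac{\|S^\ell H^0S^{-\ell}-H^0\|}{\ell}\le\frac1\ell .
\]

(b) Expanding $\psi$ at $0$ and at $1$ gives
\begin{equation}\label{eq:factor}
\psi(E)=\psi_1(E)E,\qquad \bm\alpha^0=\beta P+P\psi_2(E)P,
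\end{equation}
where $\beta$ is a number and $\psi_1,\psi_2$ are analytic for $|\zeta|<1/a$. The operators $\psi_i(E)$ are lower triangular, with norms bounded in terms of $a$ alone. So $\bm\alpha^0$ is strictly lower triangular. By Lemma \ref{lem:ls}, its row $t$ has length at most $c_a\sqrt{\sigma_t}$, which tends to zero. Here $c_a$ depends only on $a$.

The entry $(t,s)$ of $P\psi_2(E)P$ involves $P_{ti}$ and $P_{is}$ only for $s<i<t$. Lemma \ref{lem:ls}(b) therefore gives
\[
|\alpha^0_{ts}|\le c_a(t-s)\sqrt{\sigma_t\sigma_s}.
\]
The $k$th subdiagonal thus has $\ell_2$ norm at most $c_ak(\sum_t\sigma_t^2)^{1/2}$. By Lemma \ref{lem:ls}(c), this is at most $\delta k$ if $\mu$ is small enough, independently of $r$. Both properties pass to the average $\bm\alpha$.

(c) If $g_t=\phi_t'\theta$ for $t\ge0$, then (\ref{eq:factor}) and Lemma \ref{lem:ls}(a) give $\bm\alpha^0g\approx g$. Shifts of polynomial signals and of filtered references are signals of the same kind, so $\bm\alpha g\approx g$ for them. Finally, $\bm\alpha$ is causal, ignores negative times, and has norm at most $2$. Hence $\pw{\bm\alpha s}\le2\pw{s}$, and the last claim follows by approximation.
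\end{IEEEproof}

\subsection{The composite controller}
Let $\bm D=\bm Q_C-\bm Q_K$. Split the block matrix $\bm\alpha\bm D$ as $\bm X+\bm Z$, where $\bm X$ is its strictly lower triangular part. The composite controller is (\ref{eq:observer}) with
\begin{equation}\label{eq:controller}
v=(\bm Q_K+\bm X)f+(\bm Rr)_+ .
\end{equation}
It is causal and linear in $y$, apart from the feedforward term. Its closed loop is
\begin{equation}\label{eq:closed}
z=z^0+\bm Tw,\qquad \bm T=\bm T_K+\bm U\bm X\bm V,
\end{equation}
with nominal response $z^0=\bm U(\bm Rr)_+\approx\bm U\bm Rr$. The amount by which it violates the law $\bm C$ is
\[
h=v-\bm Q_Cf-\bm Rr .
\]
With $\bm M=(\bm X-\bm D)\bm V$, we have $h=\bm Mw$ for $t\ge0$, and $\bm T-\bm T_C=\bm U\bm M$. The next result shows that discarding the noncausal part $\bm Z$ is harmless.

\begin{proposition}\label{prop:X}
We have $\|\bm X-H\bm D\|\le2\delta\wn{\bm D}$. Furthermore,
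\begin{equation}\label{eq:M}
\pw{\bm Mw}\le c\,{\rm dist}(w),\qquad \bm M(\bm Wr)_+\approx0
\end{equation}
for all $w=w_+\in\mathcal P$ and for each filter $\bm W$.
\end{proposition}

\begin{IEEEproof}
The discarded part is
\[
(\bm Zs)_t=\sum_{k\ge1}\sum_{i\ge0}\alpha_{t,t-k}D_{-k-i}\,s_{t+i}.
\]
For bounded $s$, Lemma \ref{lem:alpha}(b) and the triangle inequality give
\begin{equation}\label{eq:Z}
\|\bm Zs\|_{\ell_2}\le\delta\wn{\bm D}\sup_t|s_t| .
\end{equation}
In particular $\|\bm Z\|\le\delta\wn{\bm D}$, and Lemma \ref{lem:alpha}(a) yields the first claim.

For bounded $g$, (\ref{eq:Z}) shows that
\begin{equation}\label{eq:Mg}
\bm Mg_+\approx(\bm\alpha-I)\bm D\bm Vg_+\approx(\bm\alpha-I)\bm D\bm Vg .
\end{equation}
If $g=\bm Wr$, the right side is $\approx0$ by Lemma \ref{lem:alpha}(c). If $g$ is a polynomial signal, it has zero power, since $\bm D\bm Vg\in\mathcal D(r)$. As $\bm X$ is causal and bounded and $\bm D$ is a filter, it follows that $\pw{\bm Mw}\le c\pw{w-g_+}$. Now take the infimum over $g$.
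\end{IEEEproof}

Because $\bm X$ is bounded uniformly in $r$, so are the gains from $w$ to $x$, $\hat x$ and $u$.

\section{Complementary Control in the Dependent Case}\label{sec:analysis}

\subsection{Performance analysis}
The reference is deterministic. A \emph{noise} is a zero-mean random signal $\nu=\nu_+$ whose covariance operator is bounded on $\ell_2$. An example is a stationary process with bounded spectral density, switched on at $t=0$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:basic} hold. Let $\bm K$ be a stabilizing LTI controller, $\bm C$ a law, and $\varepsilon>0$. For all sufficiently small $\delta$, the controller (\ref{eq:controller}) has the following properties for every $r$.
\begin{enumerate}
\item[(a)] For all weighting filters $\bm W_1$ and $\bm W_2$,
\begin{multline*}
\|\bm W_1\bm T\bm W_2\|\le\max_{i\in\{K,C\}}\|\bm W_1\bm T_i\bm W_2\|_\infty\\
+\varepsilon\wn{\bm W_1}\wn{\bm W_2}.
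\end{multline*}
\item[(b)] $\pw{\bm Td-\bm T_Cd}=0$ for every $d=d_+\in\mathcal D(r)$. If $d=(\bm Wr)_+$ for a filter $\bm W$, then $\bm Td\approx\bm T_Cd$.
\item[(c)] $\mathbb E|(\bm T\nu-\bm T_K\nu)_t|^2\to0$ as $t\to\infty$, for every noise $\nu$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Put $H_K=(I-H)^{1/2}$ and $H_C=H^{1/2}$. The square root is operator monotone, so positive operators within $\delta^2$ of each other have square roots within $\delta$. Lemma \ref{lem:alpha}(a) thus gives $\|SG-GS\|\le\delta$ for $G\in\{H,H_K,H_C\}$. Summing over the coefficients of a filter,
\begin{equation}\label{eq:commute}
\|\bm FG-G\bm F\|\le\delta\wn{\bm F}.
\end{equation}
Let $\bm F_i=\bm W_1\bm T_i\bm W_2$, so that $\bm F_C-\bm F_K=\bm W_1\bm U\bm D\bm V\bm W_2$. In $\bm W_1\bm T\bm W_2$, replace $\bm X$ by $H\bm D$ and move $H$ to the left of $\bm W_1\bm U$. The result is $H_K^2\bm F_K+H_C^2\bm F_C$. Next move one factor $H_i$ to the right of each $\bm F_i$, obtaining
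\begin{equation}\label{eq:compress}
\begin{bmatrix}H_K&H_C\end{bmatrix}
\begin{bmatrix}\bm F_K&0\\0&\bm F_C\end{bmatrix}
\begin{bmatrix}H_K\\H_C\end{bmatrix}.
\end{equation}
By Proposition \ref{prop:X} and (\ref{eq:commute}), these steps change the operator by at most $\delta b\wn{\bm W_1}\wn{\bm W_2}$ in norm, where
\[
b=3\wn{\bm U}\wn{\bm D}\wn{\bm V}+\wn{\bm T_K}+\wn{\bm T_C}.
\]
Since $H_K^2+H_C^2=I$, the last factor in (\ref{eq:compress}) is an isometry. So (\ref{eq:compress}) has norm at most $\max_i\|\bm F_i\|_\infty$, and it suffices that $\delta b\le\varepsilon$.

(b) Apply $\bm U$ to (\ref{eq:M}).

(c) Row $t$ of $\bm X$ is part of the convolution of row $t$ of $\bm\alpha$ with the coefficients of $\bm D$. Since $\bm V\nu$ is a noise, $\mathbb E|(\bm X\bm V\nu)_t|^2\le c\sum_s\alpha_{ts}^2$. This tends to zero by Lemma \ref{lem:alpha}(b). Convolution with the summable coefficients of $\bm U$ preserves the limit.
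\end{IEEEproof}

\begin{remark}
Let the tracking cost be the mean power of $z-Jr$ for a matrix $J$. Let $w=d+\nu$, with $d$ dependent and $\nu$ a stationary noise of spectral density $\bm S_\nu$. By (b) and (c), the cost equals
\[
\pw{(\bm U\bm R-J)r+\bm T_Cd}^2+\frac1{2\pi}\int_{-\pi}^{\pi}{\rm Trace}[\bm T_K\bm S_\nu\bm T_K^*]\,{\rm d}\omega .
\]
The first term involves only $\bm C$ and the second only $\bm K$. This is the splitting that \cite[Theorem 1]{mocc} provides in the orthogonal case. The controller is not told how $d$ arises from $r$. \pfbox
\end{remark}

\begin{remark}
The maximum in (a) cannot be lowered. Applied to narrow-band noise, (c) forces $\|\bm T\|\ge\|\bm T_K\|_\infty$. For a sinusoidal reference of frequency $\omega$, (b) forces $\|\bm T\|\ge\|\bm T_C(\omega)\|$.

The gains must also depend on $r$. Suppose that one bounded causal linear $\bm T$ satisfies (b) and (c) for all $r$. Let $r$ consist of independent random signs, and let $d=(Wr)_+$ for a matrix $W$. Every realization of $d$ is dependent, while the process $d$ is a noise. By bounded convergence, $(\bm T_C-\bm T_K)d$ has zero mean power. As $W$ is arbitrary, $\bm T_C=\bm T_K$. \pfbox
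\end{remark}

\subsection{Uncertain plants}
Now let the disturbance be produced by feedback,
\begin{equation}\label{eq:loop}
w=\bm\Delta(z,r)_++\nu .
\end{equation}

\begin{assumption}\label{ass:delta}
For all $N$ and all $z,\tilde z$ that vanish for $t<0$,
\[
\|\bm\Delta(z,r)-\bm\Delta(\tilde z,r)\|_N\le\gamma^{-1}\|z-\tilde z\|_N .
\]
The map $\bm\Delta$ is time invariant and has fading memory. That is, for bounded $z$ we have $\bm\Delta(z,r)_t=\Delta_0(S^{-t}z,S^{-t}r)$, where $\Delta_0$ is continuous in the product topology on each uniformly bounded set.
\end{assumption}

Let $\mathcal B_\gamma$ be the ball of causal filters with $\|\bm\Delta\|_\infty\le1/\gamma$. The \emph{linear case} is $\bm\Delta(z,r)=\bm\Delta z+\bm Wr$, with $\bm\Delta\in\mathcal B_\gamma$ and any filter $\bm W$. It satisfies Assumption \ref{ass:delta}.

\begin{theorem}\label{thm:uncertain}
Use the controller of Theorem \ref{thm:main}, with
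\[
\max\{\|\bm T_K\|_\infty,\|\bm T_C\|_\infty\}+\varepsilon<\gamma .
\]
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:delta}, the loop has a unique solution and finite incremental gain from $\nu$. If $\nu=\nu_+\in\mathcal P$, all its signals belong to $\mathcal P$, and
\[
\pw{h}\le c\pw{\nu}.
\]
\item[(b)] In the linear case, define
\begin{align*}
z_C&=(I-\bm T_C\bm\Delta)^{-1}(\bm U\bm R+\bm T_C\bm W)r,\\
z_K&=\bm T_K(I-\bm\Delta\bm T_K)^{-1}\nu,
\end{align*}
and $w_C=\bm\Delta z_C+\bm Wr$. If $\nu=0$, then $w\approx w_C$, $z\approx z_C$ and $h\approx0$. If $\nu$ is a noise, then
\[
N^{-1}\mathbb E\|z-z_C-z_K\|_N^2\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:main}(a) gives $\kappa:=\sup_r\|\bm T\|/\gamma<1$. The loop equation is $w=\Psi(w)+\nu$, where $\Psi(w)=\bm\Delta(z^0+\bm Tw,r)_+$. The map $\Psi$ contracts every $\|\cdot\|_N$ by the factor $\kappa$. So the solution exists and is unique, and for every $\tilde w=\tilde w_+$,
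\begin{equation}\label{eq:smallgain}
(1-\kappa)\|w-\tilde w\|_N\le\|\Psi(\tilde w)+\nu-\tilde w\|_N .
\end{equation}

(a) Inequality (\ref{eq:smallgain}) bounds the incremental gain. With $\tilde w=0$ it gives $w\in\mathcal P$, since $\Psi(0)$ is bounded. The other signals then lie in $\mathcal P$ too.

Let $g$ be a polynomial signal. Then $\bm\Delta(g,r)_t$ is a continuous function of $S^{-t}r$, so this signal is dependent. By uniform continuity of $\Delta_0$, it differs from $\bm\Delta(g_+,r)_t$ by a sequence tending to zero. Hence $\bm\Delta(g_+,r)\in\mathcal D(r)$. The Lipschitz bound extends this to $\bm\Delta(s_+,r)_+\in\mathcal D(r)$ for all $s\in\mathcal D(r)$.

By Theorem \ref{thm:main}(b), $z^0+\bm Tg_+$ is dependent, and therefore so is $\Psi(g_+)$. Consequently,
\[
{\rm dist}(w)\le\pw{w-\Psi(g_+)}\le\kappa\pw{w-g}+\pw{\nu}.
\]
Taking the infimum over $g$ gives ${\rm dist}(w)\le\pw{\nu}/(1-\kappa)$. Now use (\ref{eq:M}).

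(b) Both inverses are filters, and the second is causal, because $\bm\Delta\bm T_K$ and $\bm T_C\bm\Delta$ have norm less than one. Let $\nu=0$ and $\tilde w=(w_C)_+$. As $w_C$ is a filtered reference, Theorem \ref{thm:main}(b) gives
\[
z^0+\bm T\tilde w\approx\bm U\bm Rr+\bm T_Cw_C=z_C .
\]
So $\Psi(\tilde w)\approx\tilde w$, and (\ref{eq:smallgain}) yields $w\approx w_C$. Then $z\approx z_C$, and $h\approx\bm M\tilde w\approx0$ by (\ref{eq:M}).

A noise adds to $w$ the solution of $w_\nu=\bm\Delta\bm Tw_\nu+\nu$. Compare it with the noise $w_K=(I-\bm\Delta\bm T_K)^{-1}\nu$. We have
\[
\bm Tw_\nu-z_K=\bm T\bm\Delta(\bm Tw_\nu-z_K)+(\bm T-\bm T_K)w_K .
\]
Thus $(1-\kappa)\|\bm Tw_\nu-z_K\|_N\le\|(\bm T-\bm T_K)w_K\|_N$, and Theorem \ref{thm:main}(c) completes the proof.
\end{IEEEproof}

Every linear plant in the ball therefore responds asymptotically to the reference as if $\bm C$ were in the loop, and to noise as if $\bm K$ were.

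\subsection{A specific design: exact tracking $+\,\mathcal H_\infty$}
Let $m=p$. At frequencies where $\bm Y$ is invertible, (\ref{eq:youla}) shows that $y=r$ is equivalent to $v=\bm Q_ef+\bm Y^{-1}r$, where
\[
\bm Q_e=-\bm Y^{-1}\bm Y_f .
\]
Put $\bm T_e=\bm T_0+\bm U\bm Q_e\bm V$. This is the frequency response from $w$ to $z$ of the plant (\ref{eq:plant}) under the constraint $y=0$, so it is determined by the plant data.

Suppose that $\|\bm T_K\|_\infty<\gamma$. For the plant $w=\bm\Delta z$ with $\bm\Delta\in\mathcal B_\gamma$, the transfer matrix from $\bar v=v-\bm Q_Kf$ to $y$ is
\[
\bm Y_\Delta=\bm Y+(\bm Y\bm Q_K+\bm Y_f)\bm V(I-\bm\Delta\bm T_K)^{-1}\bm\Delta\bm U .
\]
This plant has a zero at $\omega$, meaning a nonzero harmonic motion with $y=0$, exactly when $\bm Y_\Delta(\omega)$ is singular.

Let $\Omega=-\Omega$ be a closed set of frequencies modulo $2\pi$. We say that $r$ has \emph{spectrum in} $\Omega$ if $\bm Fr=0$ for every filter whose response vanishes near $\Omega$. When $\Omega$ is the whole circle, this is no restriction.

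\begin{theorem}\label{thm:tracking}
Let Assumption \ref{ass:basic} hold with $m=p$, and let some stabilizing LTI controller satisfy $\|\bm T_K\|_\infty<\gamma$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For each $\bm\Delta\in\mathcal B_\gamma$ and each sinusoidal $r$ with frequency in $\Omega$, some input $u\in\mathcal P$, which may depend on both, gives $\pw{y-r}=0$.
\item[(b)] No plant with $\bm\Delta\in\mathcal B_\gamma$ has a zero in $\Omega$.
\item[(c)] For all $\omega\in\Omega$, $\bm Y(\omega)$ is invertible and $\|\bm T_e(\omega)\|<\gamma$.
\item[(d)] One controller of the form (\ref{eq:controller}) has $\sup_r\|\bm T\|<\gamma$ and gives
\[
\sum_{t\ge0}|y_t-r_t|^2\le c(\bm\Delta)<\infty
\]
for every plant $w=\bm\Delta z$, $\bm\Delta\in\mathcal B_\gamma$, and every $r$ with spectrum in $\Omega$.
\end{enumerate}
If they hold with $\Omega$ the whole circle, the same controller gives
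\begin{equation}\label{eq:nonlinear}
\pw{y-r}\le c\pw{\nu}
\end{equation}
in the loop (\ref{eq:loop}), for every $r$, every $\nu=\nu_+\in\mathcal P$, and every nonlinear $\bm\Delta$ satisfying Assumption \ref{ass:delta}.
\end{theorem}

\begin{IEEEproof}
(a)$\Rightarrow$(b). Suppose that $\xi^*\bm Y_\Delta(\omega)=0$ with $\omega\in\Omega$ and $|\xi|=1$, where $\xi$ is real if $\omega\in\{0,\pi\}$. Take $r_t={\rm Re}(\xi e^{j\omega t})$ and the input given by (a). The signal $\bar v$ is a causally filtered version of $(u,y)$, so $\bar v\in\mathcal P$, and $y=\bm Y_\Delta\bar v$. For $s\in\mathcal P$ and any filter $\bm F$,
\[
\frac1N\sum_{0\le t<N}e^{-j\omega t}\big((\bm Fs)_t-\bm F(\omega)s_t\big)\to0 .
\]
Indeed, for a shift only boundary terms remain, and the general case follows from (\ref{eq:power}). Hence the average of $e^{-j\omega t}\xi^*y_t$ tends to zero. The same average for $r$ tends to $1/2$ or $1$. This contradicts $\pw{y-r}=0$.

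(b)$\Rightarrow$(c). Taking $\bm\Delta=0$ shows that $\bm Y(\omega)$ is invertible. Suppose that $\hat z=\bm T_e(\omega)\hat w$ with $|\hat w|=1$ and $|\hat z|\ge\gamma$, the vectors being real if $\omega\in\{0,\pi\}$. Replace each entry of $\hat w$ and of $\hat z^*/|\hat z|^2$ by a real stable all-pass function of the same modulus that takes this value at $\omega$, as in the usual proof of the small gain theorem \cite{zdg}. Their product is a filter $\bm\Delta\in\mathcal B_\gamma$ with $\bm\Delta(\omega)\hat z=\hat w$.

At the frequency $\omega$, put $\hat v=(\bm Q_e-\bm Q_K)\bm V\hat w$. Then $\hat z=\bm T_K\hat w+\bm U\hat v$, so $\hat w=(I-\bm\Delta\bm T_K)^{-1}\bm\Delta\bm U\hat v$. In particular $\hat v\ne0$. But $\bm Y_\Delta\hat v=(\bm Y\bm Q_e+\bm Y_f)\bm V\hat w=0$, contrary to (b).

(c)$\Rightarrow$(d). The conditions in (c) hold on an open set containing $\Omega$. Choose a smooth even function $\chi$ supported in this set, with $0\le\chi\le1$ and $\chi=1$ near $\Omega$. Define the law
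\[
\bm Q_C=\chi\bm Q_e+(1-\chi)\bm Q_K,\qquad\bm R=\chi\bm Y^{-1}.
\]
Then $\bm T_C=\chi\bm T_e+(1-\chi)\bm T_K$ has norm below $\gamma$, so Theorem \ref{thm:uncertain} applies for small $\varepsilon$. Substituting $v=h+\bm Q_Cf+\bm Rr$ into (\ref{eq:youla}) gives
\begin{equation}\label{eq:error}
y-r=\bm Yh+(1-\chi)\big[(\bm Y\bm Q_K+\bm Y_f)f-r\big].
\end{equation}
By Theorem \ref{thm:uncertain}(b), $h\approx0$ and $f\approx\bm Vw_C$. Since $w_C$ is a filtered reference, $y-r\approx\bm Fr$ for a filter $\bm F$ that vanishes near $\Omega$. Hence $y\approx r$.

(d)$\Rightarrow$(a). The closed-loop input belongs to $\mathcal P$ by (\ref{eq:smallgain}).

Finally, if $\Omega$ is the whole circle, then $\chi=1$. So (\ref{eq:nonlinear}) follows from (\ref{eq:error}) and Theorem \ref{thm:uncertain}(a).
\end{IEEEproof}

\begin{remark}
Let $\gamma_\infty$ be the optimal LTI $\mathcal H_\infty$ level. Statement (d) holds for every
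\[
\gamma>\max\Big\{\gamma_\infty,\;\max_{\omega\in\Omega}\|\bm T_e(\omega)\|\Big\},
\]
provided that $\bm Y$ is invertible on $\Omega$. When the second number is the smaller one, exact tracking does not raise the optimal level. For finite $\Omega$, (c) is a condition of the type found in \cite{abedor}. The theorem shows that it remains sufficient on a continuum of frequencies. \pfbox
\end{remark}

\begin{remark}
Finite preview is enough for minimum-phase plants. Fix an integer $q\ge0$ and keep only the monomials in samples $r_{t+k}$ with $k\le q+\ell$. Lemma \ref{lem:alpha}(a) and (b) are unchanged, and $\bm\alpha\bm Fr\approx\bm Fr$ still holds if $S^q\bm F$ is causal. By (\ref{eq:Mg}), the proof of (d) needs this relation only for $\bm D\bm Vw_C$. On the whole circle that signal is $(\bm Y_\Delta^{-1}-\bm Y^{-1})r$. Thus, if $S^q\bm Y^{-1}$ is causal, $q+\ell$ steps of preview give finite error energy for every plant in the ball for which $S^q\bm Y_\Delta^{-1}$ is causal. \pfbox
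\end{remark}

\section{Example}\label{sec:example}
Consider an unstable, nonminimum-phase plant with additive uncertainty,
\[
y=\bm Gu+w,\quad z=u,\quad \bm G=\frac{\zeta-2}{\zeta(\zeta-3)},
\]
where $\zeta=e^{j\omega}$. The achievable closed loops $\bm T_K$ are the elements of $\mathcal{RH}_\infty$ for which $\bm G\bm T_K=-1$ at $\zeta=3$. They have the form
\[
\bm T_K=\frac{\zeta-3}{3\zeta-1}\,\bm\Theta,\qquad\bm\Theta|_{\zeta=3}=-24,
\]
with $\bm\Theta\in\mathcal{RH}_\infty$. The first factor is all-pass, so $\gamma_\infty=24$, attained by $\bm\Theta=-24$.

First use the LTI structure $v=\bm Q_Kf+\bm Y^{-1}r$, whose nominal steady-state tracking is perfect. On the plant $\bm G+\bm\Delta$, its steady-state error is
\[
y-r=\frac{(1+\bm G\bm T_K)\bm\Delta}{\bm G(1-\bm\Delta\bm T_K)}\,r .
\]
For the optimal $\bm K$, the perturbation $\bm\Delta=1/48$ and a constant reference, the error is $13r/12$. An integrator would remove this particular error. However, $1+\bm G\bm T_K$ is a nonzero rational function for every $\bm K$, so an error remains at all but finitely many frequencies.

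Here $\bm T_e=-1/\bm G$, and
\[
|\bm T_e(\omega)|^2=\frac{10-6\cos\omega}{5-4\cos\omega}\le4 .
\]
Theorem \ref{thm:tracking} therefore applies on the whole circle for every $\gamma>24$. For any radius below the optimal stability margin $1/24$, one controller gives $y_t-r_t\to0$ for all previewed bounded references and all linear plants in the ball. It gives zero error power for all plants $y=\bm Gu+\bm\Delta(u)$ whose perturbation is time invariant, has fading memory, and has incremental gain within that radius.

\section{Conclusion}\label{sec:conclusion}
When the reference is known in advance, causality does not restrict how feedback treats, in the long run, the disturbances that the reference generates. A law designed frequency by frequency can be joined to a causal robust controller, with an arbitrarily small loss in the $\mathcal H_\infty$ bounds that they share. This extends complementary control to dependent disturbances and uncertain plants, and it characterizes exact robust tracking for square plants. The construction is not meant to be efficient. Its memory grows with time, its transient bounds are exponentially large in $1/\varepsilon$, and for nonlinear uncertainty convergence is proved only in power.

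\end{document}
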